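\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{mathptmx}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tr}{\mathop{\mathrm{Tr}}}
\newcommand{\ft}{\hat{f}_t}
\newcommand{\pen}{\mathop{\mathrm{pen}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{PAC-Bayesian aggregation of arbitrary estimators:\\
exact constants under Gaussian-dominated noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

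\begin{document}

\maketitle

\begin{abstract}
Estimators of a mean vector are usually analyzed under white Gaussian noise.
We determine exactly what can be lost when the noise is only known to be
dominated by $\mathcal{N}(0,\sigma^2\Id)$ in convex order, as is every
centered Gaussian vector with covariance at most $\sigma^2\Id$. For any
$\tau>\sigma$ and any estimator, there is a second estimator whose quadratic
risk, at every signal and under every such noise, is at most
$\tau^2/(\tau^2-\sigma^2)$ times the risk of the first one under white noise of
variance $\tau^2$. This extends to a PAC-Bayesian oracle inequality for
arbitrary families, in expectation and in probability. For every
$\tau>\sigma$, both constants of the bound in expectation are the best
dimension-free ones, and there is no such bound for $\tau\le\sigma$. The
optimal estimate is obtained non-constructively; exponential weights attain its
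leading constant within a factor $2$. If only the Laplace transform of the
noise is dominated, the critical variance $\tau^2$ lies between $4\sigma^2/e$
and $4\sigma^2$.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

In the fixed design regression model
\[ Y_i=f_0(x_i)+W_i,\qquad i=1,\ldots,n, \]
we identify $f_0$ with its vector of values and estimate it in squared
euclidean norm. The law of the noise $W$ is unknown and its coordinates may be
dependent. We assume that no convex function has a larger mean at $W$ than at
a white Gaussian noise of variance $\sigma^2$. Suppose that we have an
estimator $\hat f$, of any kind, and write $R_\tau(\hat f,f_0)$ for its risk
under white Gaussian noise of variance $\tau^2$. We prove that, for
$\tau>\sigma$, there is an estimator $\tilde f$ such that
\begin{equation}
\label{eq:intro}
\E\|f_0-\tilde f(Y)\|^2\le\frac{\tau^2}{\tau^2-\sigma^2}\,R_\tau(\hat f,f_0)
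\qquad\text{for every $f_0$ and every such noise.}
\end{equation}
There is no remainder term. For each $\tau>\sigma$, no smaller factor is valid
in all dimensions, and for $\tau\le\sigma$ no factor is.

The question comes from aggregation theory. Under Gaussian noise of known
covariance, oracle inequalities with leading constant one were obtained for
projections by \citet{LB}, and for affine estimators by \citet{DS},
\citet{DRXZ} and \citet{Bellec}. Finer results are available for ordered
smoothers \citep{GO,BY}. Nonlinear estimators can be handled by splitting a
Gaussian observation into two independent and noisier ones \citep{Nem}. Both
unbiased risk estimation and this splitting require the covariance of the
noise.

\citet{MLP} allow an unknown, dependent, sub-Gaussian noise. By penalizing the
exponential weights more heavily, they obtain oracle inequalities in
probability for affine estimators with positive semi-definite matrices. They
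observe that their argument costs no more for sub-Gaussian than for Gaussian
noise, and they ask whether the finer Gaussian results of \citep{GO} carry
over. Model selection with a penalty based on the largest eigenvalue of an
unknown covariance is studied in \citep{CDM}. On star-shaped sets, minimax
rates under sub-Gaussian noise are characterized up to constants in
\citep{PN}. These works treat particular families of estimators or particular
parameter sets. We ask instead how much any Gaussian risk bound can
deteriorate once the law of the noise is unknown.

Inequality~\eqref{eq:intro} gives the whole trade-off between the two possible
losses. A leading constant $1+\epsilon$ is available in general if and only if
the variance is multiplied by at least $1+1/\epsilon$. Either loss can be made
arbitrarily small, but not both. Our main result,
Theorem~\ref{thm:main}, covers a family of estimators with a prior and also
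identifies the optimal coefficient of the Kullback-Leibler term. Every
sub-Gaussian vector satisfies our assumption once $\sigma$ is multiplied by a
universal constant \citep{vH,Liu,ST}, so the theorem applies in the setting of
\citep{MLP}. We do not claim that the resulting constants are exact in that
setting. We show that they cannot remain those of \eqref{eq:intro} for all
$\tau>\sigma$.

The proof turns the construction of $\tilde f$ into an optimal transport
problem. The value of this problem is bounded by an inequality between
correlations and mutual information, Lemma~\ref{lem:key}, which is the main new
tool and which we prove by a maximum principle.

\section{Framework and estimates}
\label{sec:framework}

Throughout, $Y=f_0+W\in\R^n$, the level $\sigma>0$ is known, $\|\cdot\|$ is the
euclidean norm and $G$ is a standard Gaussian vector of $\R^n$. We call the
noise \emph{dominated} if
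\begin{equation}
\label{eq:D}
\E\,\Phi(W)\le\E\,\Phi(\sigma G)\qquad\text{for every convex }\Phi:\R^n\to\R.
\tag{D}
\end{equation}
Such a noise is centered. By Jensen's inequality, \eqref{eq:D} holds for every
centered Gaussian vector with covariance at most $\sigma^2\Id$. It holds when
$W_i=s_iG_i$, where $|s_i|\le\sigma$ and $s_i$ depends on the past, and for
martingale differences bounded by $\sigma\sqrt{2/\pi}$: it suffices to replace
the coordinates by Gaussian ones, starting from the last. Our bounds are
uniform over the law of $W$, which may therefore depend on $f_0$.

The assumption of \citep{MLP} is
\begin{equation}
\label{eq:SG}
\E\exp\ps{\alpha}{W}\le\exp\left(\sigma^2\|\alpha\|^2/2\right)
\qquad\text{for every }\alpha\in\R^n.
\tag{SG}
\end{equation}
Clearly \eqref{eq:D} implies \eqref{eq:SG}. Conversely, by Theorem~1.1 of
\citet{vH}, there is a universal constant $L$ such that \eqref{eq:SG} implies
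\eqref{eq:D} with $L\sigma$ in place of $\sigma$.

An estimator is a Borel map $\hat f:\R^n\to\R^n$, and its Gaussian risk at level
$\tau$ is
\[ R_\tau(\hat f,f_0)=\E\|f_0-\hat f(f_0+\tau G)\|^2 . \]
We are given a family $\{\ft,\ t\in\T\}$, indexed by a standard Borel space and
jointly measurable, and a prior $\pi$ in the set $\mathcal{M}^1_+(\T)$ of
probability measures on $\T$. Nothing else is assumed about the family. For a
temperature $\beta>0$, our benchmark is
\[
\mathcal{R}_{\tau,\beta}(f_0)=\inf_{\mu\in\mathcal{M}^1_+(\T)}
\left\{\int R_\tau(\ft,f_0)\,d\mu(t)+\beta\,\KL(\mu,\pi)\right\}.
\]
For a single estimator, this is just its Gaussian risk.

We use two kinds of estimates. The optimal one is the gradient
$\tilde f=\nabla\Omega$ of a convex function and is Lipschitz. It is thus a
penalized least squares estimate
\[ \tilde f(Y)=\argmin_{b\in\R^n}\ \|Y-b\|^2+\pen(b),
\qquad \pen(b)=2\Omega^*(b)-\|b\|^2, \]
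with a strongly convex criterion; here $\Omega^*$ is the convex conjugate of
$\Omega$. The penalty is obtained by duality and compactness, and we make no
claim about the cost of computing it.

The second one is an exponentially weighted aggregate. Let $\varphi_\tau$ be the
density of $\tau G$ and let
\[ k(z,y)=\int\varphi_\tau\big(y-\ft(z)\big)\,d\pi(t). \]
This is the transition density of the iterated parametric bootstrap, a chain
used for bias reduction in \citep{KZ}. By Lemma~\ref{lem:q}, a limit of its
normalized occupation densities is a function $q:\R^n\to(0,\infty)$ such that
\begin{equation}
\label{eq:q}
\int q(z)k(z,y)\,dz\le q(y)\qquad\text{for every }y .
\end{equation}
For $\beta<2\tau^2$, we define a probability measure on $\T\times\R^n$ and an
estimate by
\[
d\rho_{EWA}(t,z)\propto\exp\left(-\frac{\|Y-\ft(z)\|^2}{\beta}\right)
q(z)\,dz\,d\pi(t),\qquad
f_{EWA}=\int\ft(z)\,d\rho_{EWA}(t,z).
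\]
The integrals converge by \eqref{eq:q} at $y=Y$. We average over the possible
outputs $\ft(z)$ rather than over the values $\ft(Y)$, so no risk estimate is
needed.

\section{Earlier bounds and preliminary results}
\label{sec:prelim}

The closest earlier result is the following one, for a countable family of
affine estimators $\ft(Y)=A_tY+b_t$.

\begin{prop}[\citet{MLP}]
\label{prop:MLP}
Assume \eqref{eq:SG}, and let the $A_t$ be symmetric with eigenvalues in
$[0,1]$. Let $\beta>20\sigma^2$ and
$\pen(t)=4\sigma^4\tr(A_t^2)/(\beta-4\sigma^2)$, and let $\bar f$ be the
exponentially weighted average of the $\ft(Y)$ based on Stein's risk estimate
plus $\pen(t)$. There is $\epsilon$, of order $\sigma^2/\beta$ for large
$\beta$, such that with probability at least $1-\eta$,
\begin{multline*}
\|f_0-\bar f\|^2\le\inf_t\Big\{(1+2\epsilon)\|f_0-\ft(Y)\|^2\\
+(1+\epsilon)\Big(\pen(t)+2\sigma^2\tr(A_t)
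+\beta\ln\frac{1}{\pi_t^2\eta}\Big)\Big\}.
\end{multline*}
\end{prop}

Our counterpart requires no structure on the estimators.

\begin{prop}
\label{prop:countable}
Let $\T$ be countable, $\epsilon>0$ and $\tau^2=(1+1/\epsilon)\sigma^2$. There
is an estimator $\tilde f$ such that, for every $f_0$ and every noise
satisfying \eqref{eq:D},
\[
\E\|f_0-\tilde f(Y)\|^2\le(1+\epsilon)\inf_t
\left\{R_\tau(\ft,f_0)+2\sigma^2\ln\frac1{\pi_t}\right\}.
\]
\end{prop}

For an affine estimator with an arbitrary matrix,
$R_\tau(\ft,f_0)=\|f_0-A_tf_0-b_t\|^2+\tau^2\tr(A_t^\top A_t)$. The two
propositions use different benchmarks and neither contains the other. Ours
inflates the variance, but has no term in $\tr(A_t)$, which can be much larger
than $\tr(A_t^2)$.

Since the estimators are arbitrary, one of them may be a complete adaptive
procedure designed for Gaussian noise. Consider a finite family of ordered
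smoothers, that is, commuting symmetric matrices with eigenvalues in $[0,1]$
which are totally ordered. Theorem~3.1 of \citet{BY} provides an estimator
whose Gaussian risk at level $\tau$ exceeds the smallest one in the family by at
most $C\tau^2$, with $C$ universal. Applying Proposition~\ref{prop:countable} to
this single estimator gives a bound that does not involve the size of the
family.

\begin{prop}
\label{prop:ordered}
Let $(A_t)$ be a finite family of ordered smoothers, $\epsilon>0$ and
$\tau^2=(1+1/\epsilon)\sigma^2$. There is an estimator $\tilde f$ such that,
for every $f_0$ and every noise satisfying \eqref{eq:D},
\[
\E\|f_0-\tilde f(Y)\|^2\le(1+\epsilon)\min_t
\left\{\|f_0-A_tf_0\|^2+\tau^2\tr(A_t^2)+C\tau^2\right\}.
\]
\end{prop}

The same applies to minimax procedures. For $\Theta\subset\R^n$, let
\begin{align*}
M_{\mathrm{G}}(\Theta,\tau)&=\inf_{\hat f}\sup_{f_0\in\Theta}R_\tau(\hat f,f_0),\\
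M_{\mathrm{D}}(\Theta,\sigma)&=\inf_{\tilde f}\sup_{f_0\in\Theta}\
\sup_{W\text{ satisfying \eqref{eq:D}}}\E\|f_0-\tilde f(f_0+W)\|^2 .
\end{align*}

\begin{prop}
\label{prop:minimax}
With the supremum taken over all $n$ and all sets $\Theta\subset\R^n$ having at
least two points,
\[
\sup_{n,\Theta}\frac{M_{\mathrm{D}}(\Theta,\sigma)}{M_{\mathrm{G}}(\Theta,\tau)}=
\begin{cases}
\tau^2/(\tau^2-\sigma^2)&\text{if }\tau>\sigma,\\
+\infty&\text{if }0<\tau\le\sigma.
\end{cases}
\]
If $\Theta$ is star-shaped, then
$M_{\mathrm{G}}(\Theta,\sigma)\le M_{\mathrm{D}}(\Theta,\sigma)\le
4M_{\mathrm{G}}(\Theta,\sigma)$.
\end{prop}

Propositions~\ref{prop:countable} and~\ref{prop:minimax} follow from the
theorems of the next section.

\section{A general oracle inequality and its optimality}
\label{sec:general}

Set
\[ K=\frac{\tau^2}{\tau^2-\sigma^2}\ \text{ if }\tau>\sigma,\qquad
K=+\infty\ \text{ if }0<\tau\le\sigma . \]
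Our main result consists of the following two theorems.

\begin{thm}
\label{thm:main}
Let $\tau>\sigma$. For any family $\{\ft\}$ and any prior $\pi$, there is an
estimator $\tilde f$, which is $2K$-Lipschitz and is the gradient of a convex
function, such that for every $f_0\in\R^n$ and every noise satisfying
\eqref{eq:D},
\begin{itemize}
\item in expectation,
\[
\E\|f_0-\tilde f(Y)\|^2\le K\inf_{\mu\in\mathcal{M}^1_+(\T)}
\left\{\int R_\tau(\ft,f_0)\,d\mu(t)+2\sigma^2\KL(\mu,\pi)\right\};
\]
\item for any $\eta\in(0,1)$, with probability at least $1-\eta$,
\[
\|f_0-\tilde f(Y)\|\le\sqrt{K\,\mathcal{R}_{\tau,2\sigma^2}(f_0)}
+2K\sigma\sqrt{2\ln(1/\eta)} .
\]
\end{itemize}
\end{thm}

\begin{thm}
\label{thm:lower}
Neither constant of the bound in expectation can be lowered.
\begin{enumerate}
\item[(i)] Let $\tau>0$ and $C<K$. There are $n$ and a compact set
$\Theta\subset\R^n$ such that every estimator has risk larger than
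$C\,M_{\mathrm{G}}(\Theta,\tau)$ for some $f_0\in\Theta$ and some noise with
independent centered Gaussian coordinates of variances $0$ or $\sigma^2$.
\item[(ii)] Let $\tau>\sigma$, $C_1>0$ and $C_2<2\sigma^2K$. There are $n$ and a
finite family $\{\ft\}$ such that no estimator $\tilde f$ satisfies
\[
R_\sigma(\tilde f,f_0)\le C_1\min_tR_\tau(\ft,f_0)+C_2\ln|\T|
\qquad\text{for all }f_0 .
\]
\end{enumerate}
\end{thm}

Proposition~\ref{prop:countable} is obtained by taking Dirac masses for $\mu$,
since $K=1+\epsilon$ when $\tau^2=(1+1/\epsilon)\sigma^2$. The first part of
Proposition~\ref{prop:minimax} follows from Theorem~\ref{thm:main}, applied to a
nearly minimax estimator, and from Theorem~\ref{thm:lower}(i). If $\Theta$ is
star-shaped, say about $0$, and $\tau>\sigma$, then
\[
M_{\mathrm{G}}(\Theta,\tau)
=\frac{\tau^2}{\sigma^2}M_{\mathrm{G}}\Big(\frac\sigma\tau\Theta,\sigma\Big)
\le\frac{\tau^2}{\sigma^2}M_{\mathrm{G}}(\Theta,\sigma),
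\]
and the choice $\tau^2=2\sigma^2$ gives the factor $4$.

Theorem~\ref{thm:main} also compares Bayes risks. Let $f$ be a square integrable
random signal, let $W$ satisfy \eqref{eq:D} conditionally on $f$, and let $G$ be
independent of $f$. Taking the Gaussian posterior mean as the single estimator
gives
\[
\E\big\|f-\E[f\mid f+W]\big\|^2\le\frac{\tau^2}{\tau^2-\sigma^2}\,
\E\big\|f-\E[f\mid f+\tau G]\big\|^2\qquad(\tau>\sigma).
\]

The quantity $K\sigma^2$ has a simple meaning. An observation with white noise
of variance $\sigma^2$ can be split into two independent ones, of variances
$\tau^2$ and $K\sigma^2$. One would compute the $\ft$ on the first and aggregate
them on the second. No such splitting is available under \eqref{eq:D}. By
Theorem~\ref{thm:lower}(ii), which involves only white noise, the
Kullback-Leibler term is nevertheless no larger than it must be in the white
case. The whole cost of not knowing the noise lies in the leading constant.

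We turn to exponential weights, which also work directly under \eqref{eq:SG}.

\begin{thm}
\label{thm:ewa}
Let $\tau>\sigma$ and $\beta=2\sigma\tau$, and let $f_0\in\R^n$.
\begin{itemize}
\item Under \eqref{eq:D},
\[ \E\|f_0-f_{EWA}\|^2\le\frac{\tau}{\tau-\sigma}\,\mathcal{R}_{\tau,\beta}(f_0). \]
\item Under \eqref{eq:SG}, if $\tau>2\sigma$, the same bound holds with the
factor $\tau/(\tau-2\sigma)$. Moreover, for any $\eta\in(0,1)$, with probability
at least $1-\eta$,
\[
\|f_0-f_{EWA}\|^2\le\frac{\tau}{\tau-2\sigma}
\left(\sqrt{\mathcal{R}_{\tau,\beta}(f_0)}+\sqrt{\beta\ln(2/\eta)}\right)^2 .
\]
\end{itemize}
\end{thm}

Under \eqref{eq:D}, the leading constant equals $(1+\sigma/\tau)K$, which is less
than twice the optimal one. Under \eqref{eq:SG}, the condition $\tau>2\sigma$
reads $\beta>4\sigma^2$, the limit met in \citep{MLP}. Some restriction stronger
than $\tau>\sigma$ is then necessary for every procedure.

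\begin{thm}
\label{thm:lattice}
Let $0<\tau^2<4\sigma^2/e$. For all large $n$, there are a lattice
$\Theta_n\subset\R^n$ and a noise $W$ satisfying \eqref{eq:SG} such that
$M_{\mathrm{G}}(\Theta_n,\tau)\to0$, whereas
\[
\inf_{\tilde f}\sup_{f_0\in\Theta_n}\E\|f_0-\tilde f(f_0+W)\|^2\ge n\tau^2/4 .
\]
\end{thm}

Thus the critical variance, above which \eqref{eq:intro} holds with some
dimension-free factor, is exactly $\sigma^2$ under \eqref{eq:D}, and lies in
$[4\sigma^2/e,4\sigma^2]$ under \eqref{eq:SG}. For $\tau>L\sigma$, the best
factor under \eqref{eq:SG} lies between $\tau^2/(\tau^2-\sigma^2)$ and
$\tau^2/(\tau^2-L^2\sigma^2)$. Its exact value, and the exact critical variance
under \eqref{eq:SG}, remain open.

\appendix

\section{Proof of the oracle inequalities}
\label{sec:proofs}

\subsection{Extended result and sketch of proof}

The loss of an estimator is not a convex function of the noise, so
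\eqref{eq:D} cannot be applied to it directly. We call \emph{majorant} of
$\tilde f$ at $f$ any convex function $\Phi:\R^n\to\R$ such that
\[ \|f-\tilde f(f+w)\|^2\le\Phi(w)\qquad\text{for every }w\in\R^n . \]
Let $\mathcal{G}$ be the set of $2K$-Lipschitz gradients of convex functions on
$\R^n$. It is convex, and closed under locally uniform convergence.

\begin{thm}
\label{thm:extended}
Let $\tau>\sigma$. There is $\tilde f\in\mathcal{G}$ which has, at every
$f\in\R^n$, a majorant $\Phi$ with
$\E\,\Phi(\sigma G)\le K\,\mathcal{R}_{\tau,2\sigma^2}(f)$.
\end{thm}

By scaling, we assume until the end of Section~\ref{subsec:proofmain} that
$\sigma=1$, and we set
\[ \lambda=\frac1{\tau^2}\in(0,1),\qquad c=\frac{1-\lambda}2=\frac1{2K}. \]

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:extended}]
Let $\Phi$ be the majorant at $f_0$. The bound in expectation is \eqref{eq:D}
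applied to $\Phi$. For the deviation bound, let $\varrho>0$ satisfy
$\E\,\Phi(G)\le\varrho^2$, and define
\[
\chi(w)=\inf_{w'}\left\{\frac{\Phi(w')}{2\varrho}+\frac\varrho2+2K\|w-w'\|\right\}.
\]
This function is convex and $2K$-Lipschitz, and $\E\chi(G)\le\varrho$. Since
$\Phi/(2\varrho)+\varrho/2\ge\sqrt\Phi$ and $\tilde f$ is $2K$-Lipschitz, we have
$\|f_0-\tilde f(f_0+w)\|\le\chi(w)$. For $x>0$, assumption \eqref{eq:D} and
Gaussian concentration give
$\E e^{x\chi(W)}\le\E e^{x\chi(G)}\le e^{x\varrho+2K^2x^2}$. We apply Chernoff's
bound and let $\varrho^2$ decrease to $K\,\mathcal{R}_{\tau,2}(f_0)$.
\end{proof}

To prove Theorem~\ref{thm:extended}, we first fix a prior on finitely many
signals. We take as penalty the conjugate of an optimal transport potential.
Strong convexity of the criterion, used as in the analysis of $Q$-aggregation
\citep{Rig,DRZ,Bellec}, yields majorants whose average is given by a maximal
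correlation over couplings. Such correlations go back to Fernique and underlie
\citep{Liu,vH}. Lemma~\ref{lem:key} bounds this correlation by a difference of
two mutual informations, in which the information carried by the Gaussian
observation cancels exactly. Separation and compactness then remove the prior.
For the last step we need the following fact.

\begin{lem}
\label{lem:compact}
Let $\nu$ be a finite measure on $\R^n$ with a positive density. Any sequence of
convex functions $\Phi_j:\R^n\to[0,\infty)$ with $\sup_j\int\Phi_j\,d\nu<\infty$
has a subsequence converging pointwise to a finite convex function.
\end{lem}

\begin{proof}
Fix $y$. By convexity, $\Phi_j\ge\Phi_j(y)$ on a half-space whose boundary
contains $y$. The measure of such a half-space is a positive continuous function
of its unit normal, so it is bounded away from $0$. Hence
$\sup_j\Phi_j(y)<\infty$. A pointwise bounded sequence of finite convex functions
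has a convergent subsequence \citep[Theorem~10.9]{Rock}.
\end{proof}

\subsection{An inequality between correlation and information}

We write $I(\cdot\,;\cdot)$ for mutual information. Two classical facts will be
used. The first is the variational inequality
$\KL(Q,P)\ge\int\psi\,dQ-\ln\int e^\psi dP$. The second is the dual form
\citep{BG} of Talagrand's transport inequality \citep{Tal}: for Lipschitz $\psi$,
\begin{equation}
\label{eq:T2}
\ln\E e^{\psi(G)}\le\E\sup_{w\in\R^n}\left\{\psi(G+w)-\tfrac12\|w\|^2\right\}.
\end{equation}
As in the study of lower deviations of convex functions \citep{BG,PV}, convexity
will allow us to evaluate a gradient only under a reference law.

\begin{lem}
\label{lem:key}
Let $\lambda\in(0,1)$ and $c=(1-\lambda)/2$. Let $f,g,g'$ be bounded random
vectors and $G$ a standard Gaussian vector on the same probability space. Assume
that $G$ is independent of $(f,g)$ and that $g'$ has the same law as $g$. Then
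\[
\E\ps{G+\lambda f+cg}{g'}\le
I\big(g';(f,g,G)\big)-I\big(f;\sqrt\lambda f+G\big)
+\frac\lambda2\E\|f\|^2+\frac12\E\|g\|^2 .
\]
\end{lem}

\begin{proof}
Write $\mathcal{I}=I(g';(f,g,G))$, which we may assume finite, and
$S=\E\|g\|^2$.

\emph{A family of Gaussian observations.} For $(u,v)$ in the rectangle
$D=[\sqrt\lambda,1]\times[0,1]$, set
\[
h=ug+v(f-g),\qquad X=h+G,\qquad
F(x)=\ln\E\exp\left(\ps{x}{h}-\tfrac12\|h\|^2\right).
\]
Then $e^F$ is the density of $X$ with respect to the standard Gaussian measure.
The function $F$ is convex and Lipschitz, and $m:=\nabla F(X)=\E[h\mid X]$. Let
$J(u,v)=\E F(X)$. Since $f$ and $g$ are bounded, $J$ is continuously
differentiable and we may differentiate under the expectation. The derivatives of
$F(x)$ in $u$ and $v$ at fixed $x$ have mean zero at $x=X$, because $e^F$ always
integrates to one. This gives the following identities, which are forms of the
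relation between information and estimation of \citep{GSV}:
\begin{equation}
\label{eq:deriv}
\begin{gathered}
\partial_uJ=\E\ps{g}{m},\qquad\partial_vJ=\E\ps{f-g}{m},\\
\E\|m\|^2=\E\ps{h}{m}=u\,\partial_uJ+v\,\partial_vJ .
\end{gathered}
\end{equation}

\emph{A differential inequality.} Let $\alpha=1/u-1\ge0$ and, for $b\in\R^n$,
\[
\Lambda(b)=\ln\E\exp\big(\ps{X}{b}-(1+\alpha)F(X)\big)
=\ln\E\exp\big(\ps{G}{b}-\alpha F(G)\big).
\]
Apply the variational inequality with $Q$ the law of $X$ given $g'$ and $P$ the
law of $X$. As $X$ is a function of $(f,g,G)$,
\begin{equation}
\label{eq:DV}
\mathcal{I}\ge I(g';X)\ge\E\ps{X}{g'}-(1+\alpha)J-\E\Lambda(g').
\end{equation}
Now $\E\Lambda(g')=\E\Lambda(g)$, and $g$ is independent of $G$. We use
\eqref{eq:T2}, then the tangent bound $F(G+w)\ge F(X)+\ps{m}{w-h}$, and finally
\eqref{eq:deriv}:
\begin{align*}
\E\Lambda(g)
&\le\E\sup_w\left\{\ps{G+w}{g}-\alpha F(G+w)-\tfrac12\|w\|^2\right\}\\
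&\le\E\left[\ps{G}{g}-\alpha F(X)+\alpha\ps{m}{h}+\tfrac12\|g-\alpha m\|^2\right]\\
&=-\alpha J+\frac S2-\alpha\,\partial_uJ
+\Big(\alpha+\frac{\alpha^2}2\Big)(u\,\partial_uJ+v\,\partial_vJ).
\end{align*}
We have $\alpha+\alpha^2/2=(1-u^2)/(2u^2)$ and
$\alpha-u(\alpha+\alpha^2/2)=(1-u)^2/(2u)$. Substituting in \eqref{eq:DV} gives,
everywhere on $D$,
\begin{equation}
\label{eq:PDE}
J-\mathcal{L}J\ge\E\ps{G}{g'}+u\,\E\ps{g}{g'}+v\,\E\ps{f-g}{g'}-\mathcal{I}-\frac S2,
\end{equation}
where
\[ \mathcal{L}=\frac{(1-u)^2}{2u}\,\partial_u-\frac{(1-u^2)v}{2u^2}\,\partial_v . \]

\emph{The maximum principle.} A direct computation shows that
\[ (1-\mathcal{L})\frac{1+u^2}2=u,\qquad(1-\mathcal{L})(uv)=v . \]
Therefore the function
\[
J_0(u,v)=\E\ps{G}{g'}+\frac{1+u^2}2\,\E\ps{g}{g'}+uv\,\E\ps{f-g}{g'}
-\mathcal{I}-\frac S2
\]
satisfies \eqref{eq:PDE} with equality, and $\Xi=J-J_0$ satisfies
$\Xi\ge\mathcal{L}\Xi$ on $D$. Consider a point where $\Xi$ attains its minimum
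over $D$. There, either $u=1$ or $\partial_u\Xi\ge0$, and either $v=0$ or
$\partial_v\Xi\le0$. In all cases $\mathcal{L}\Xi\ge0$ at this point, so the
minimum is nonnegative. Hence $J\ge J_0$ on $D$.

At $u=v=\sqrt\lambda$ we have $h=\sqrt\lambda f$, and
\[
I\big(f;\sqrt\lambda f+G\big)=\E\left[\ps{X}{h}-\tfrac12\|h\|^2-F(X)\right]
=\frac\lambda2\E\|f\|^2-J .
\]
At the same point $J_0=\E\ps{G+\lambda f+cg}{g'}-\mathcal{I}-S/2$. The inequality
$J\ge J_0$ is thus the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:extended}}
\label{subsec:proofmain}

For $f\in\R^n$ and $\mu\in\mathcal{M}^1_+(\T)$, write
\[ r(f,\mu)=\int R_\tau(\ft,f)\,d\mu(t)+2\KL(\mu,\pi). \]
Every element of $\mathcal{G}$ is Lipschitz, and so has a quadratic majorant at
every point. We therefore only need to consider pairs with $r(f,\mu)<\infty$. Fix
finitely many such pairs $(f_i,\mu_i)$, $1\le i\le N$, and let
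$r_i=r(f_i,\mu_i)$.

\medskip
\emph{Step 1: a bound on average.} We show that for any probability vector $p$
there are $\tilde f\in\mathcal{G}$ and majorants $\Phi_i$ of $\tilde f$ at $f_i$,
all with finite Gaussian mean, such that
\begin{equation}
\label{eq:bayes}
\sum_ip_i\,\E\,\Phi_i(G)\le K\sum_ip_ir_i .
\end{equation}
Quadratic majorants will do for the indices with $p_i=0$, so we assume that all
$p_i$ are positive.

Draw an index $\iota$ from $p$ and let $f=f_\iota$. Given $\iota$, draw
independently $Z\sim\mathcal{N}(f,\tau^2\Id)$ and $\theta\sim\mu_\iota$. Let $G$
be independent of $(\iota,Z,\theta)$, and set
\[
g=\E[f\mid Z,\theta],\qquad a_i=\E[g\mid\iota=i],\qquad
\kappa=\sum_ip_i\KL(\mu_i,\pi).
\]
The vector $g$ is bounded. Since $\hat f_\theta(Z)$ is a function of $(Z,\theta)$,
\begin{equation}
\label{eq:risk}
\E\|f-g\|^2+2\kappa\le\E\|f-\hat f_\theta(Z)\|^2+2\kappa=\sum_ip_ir_i .
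\end{equation}
Since $Z$ and $\theta$ are independent given $\iota$,
\begin{equation}
\label{eq:info}
I(\iota;g)\le I\big(\iota;(Z,\theta)\big)\le I(\iota;Z)+I(\iota;\theta)
\le I\big(f;\sqrt\lambda f+G\big)+\kappa .
\end{equation}

Let $\xi=G+\lambda f_\iota+ca_\iota$. Consider the maximization of
$\E\ps{\xi}{a_{\iota'}}$ over all couplings of $\xi$ with an index $\iota'$ of law
$p$. By Kantorovich duality \citep[Theorem~5.10]{Vil}, there are such a coupling
and real numbers $P_1,\ldots,P_N$ for which
\begin{equation}
\label{eq:OT}
\E\Psi(\xi)+\sum_jp_jP_j=\E\ps{\xi}{a_{\iota'}},\qquad\text{where }
\Psi(x)=\max_j\{\ps{x}{a_j}-P_j\}.
\end{equation}
Both extrema are attained because $\xi$ is integrable and the target is finite.
Generate $\iota'$ from $\xi$ with fresh randomness. Then, on $\{\iota'=j\}$, draw
$g'$ from the law of $g$ given $\iota=j$, again with fresh randomness. The vector
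$g'$ has the law of $g$, and by data processing
\[ I\big(g';(f,g,G)\big)\le I(g';\iota')=I(g;\iota). \]
Moreover $g$ is independent of $(G,\iota',g')$ given $\iota$, so
$\E\ps{\xi}{a_{\iota'}}=\E\ps{\xi}{g'}=\E\ps{G+\lambda f+cg}{g'}$.
Lemma~\ref{lem:key}, \eqref{eq:info} and \eqref{eq:OT} now give
\begin{equation}
\label{eq:potential}
\E\Psi(\xi)+\sum_jp_jP_j\le\kappa+\frac\lambda2\E\|f\|^2+\frac12\E\|g\|^2 .
\end{equation}

Define
\[ \tilde f(y)=\argmin_b\left\{\frac c2\|b\|^2-\ps{y}{b}+\Psi^*(b)\right\}. \]
This map is the gradient of the conjugate of a $c$-strongly convex function. It is
therefore $1/c$-Lipschitz and belongs to $\mathcal{G}$. Let $y=f_i+w$ and
$b=\tilde f(y)$. The criterion at $a_i$ exceeds its minimum by at least
$\frac c2\|b-a_i\|^2$, and $\Psi^*(a_i)\le P_i$. Hence
\[ c\|b\|^2-\ps{y+ca_i}{b}+\Psi^*(b)\le P_i-\ps{y}{a_i}. \]
Since $2c+\lambda=1$, we have $y+ca_i=2cf_i+(w+\lambda f_i+ca_i)$. Fenchel's
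inequality then yields
\[
c\|b-f_i\|^2\le\Psi(w+\lambda f_i+ca_i)+P_i-\ps{f_i+w}{a_i}+c\|f_i\|^2
=:c\,\Phi_i(w).
\]
The function $\Phi_i$ is convex, so it is a majorant at $f_i$. By
\eqref{eq:potential},
\begin{align*}
c\sum_ip_i\,\E\,\Phi_i(G)
&\le\kappa+\Big(\frac\lambda2+c\Big)\E\|f\|^2+\frac12\E\|g\|^2-\E\ps{f}{g}\\
&=\kappa+\frac12\E\|f-g\|^2 .
\end{align*}
Together with \eqref{eq:risk} and $2c=1/K$, this proves \eqref{eq:bayes}.

\medskip
\emph{Step 2: finitely many signals.} Let $\mathcal{S}$ be the set of
$s\in\R^N$ for which some $\tilde f\in\mathcal{G}$ has majorants $\Phi_i$ at $f_i$
with $\E\,\Phi_i(G)\le s_i$ for all $i$. It is nonempty and stable under
increasing any coordinate. It is convex, as one sees by averaging the estimators
and their majorants. Let $\epsilon>0$. If $(Kr_i+\epsilon)_i$ were not in
$\mathcal{S}$, a separating hyperplane would give a probability vector $p$ with
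$\sum_ip_is_i\ge K\sum_ip_ir_i+\epsilon$ for all $s\in\mathcal{S}$. This
contradicts \eqref{eq:bayes}.

\medskip
\emph{Step 3: all signals.} For $r(f,\mu)<\infty$ and $\epsilon>0$, let
$\mathcal{G}(f,\mu,\epsilon)$ be the set of $\tilde f\in\mathcal{G}$ having a
majorant $\Phi$ at $f$ with $\E\,\Phi(G)\le Kr(f,\mu)+\epsilon$. By
Lemma~\ref{lem:compact} and Fatou's lemma, this set is closed under locally
uniform convergence. Its elements are $2K$-Lipschitz and satisfy
$\|f-\tilde f(f)\|^2\le\Phi(0)\le\E\,\Phi(G)$, so it is compact by the
Arzel\`a-Ascoli theorem. By Step~2, finitely many of these sets always intersect.
Hence some $\tilde f$ belongs to all of them. For a given $f$, let $\epsilon\to0$
and let $\mu$ run along a minimizing sequence. One more application of
Lemma~\ref{lem:compact} and Fatou's lemma gives a majorant with
$\E\,\Phi(G)\le K\inf_\mu r(f,\mu)$. \qed

\subsection{Exponential weights}

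We return to a general $\sigma$.

\begin{lem}
\label{lem:q}
There is a continuous function $q:\R^n\to(0,\infty)$ satisfying \eqref{eq:q}.
\end{lem}

\begin{proof}
Let $q_0=\varphi_\tau$ and $q_{j+1}(y)=\int q_j(z)k(z,y)\,dz$. Each $q_j$ is a
mixture of translates of $\varphi_\tau$, so $q_j\le\varphi_\tau(0)$ and
$q_j/\varphi_\tau$ is convex. For $s\in[1/2,1)$, let $q^{(s)}$ be the multiple of
$\sum_js^jq_j$ with $q^{(s)}(0)=1$. Then
\[ s\int q^{(s)}(z)k(z,y)\,dz\le q^{(s)}(y)\qquad\text{for every }y . \]
Taking $y=0$ shows that the convex functions $q^{(s)}/\varphi_\tau$ have integral
at most $2$ against $\varphi_\tau(z)k(z,0)\,dz$. By Lemma~\ref{lem:compact},
$q^{(s)}$ converges pointwise, along some sequence $s\to1$, to a continuous
$q\ge0$ with $q(0)=1$. Fatou's lemma gives \eqref{eq:q}, and \eqref{eq:q} implies
$q>0$.
\end{proof}

The next proof is a localized PAC-Bayesian argument in the sense of \citet{Cat};
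see \citep{MVZ} for such arguments in fixed design regression. Property
\eqref{eq:q} makes the localized complexity cancel.

\begin{proof}[Proof of Theorem~\ref{thm:ewa}]
Let $d\nu(t,z)=q(z)\,dz\,d\pi(t)$ and $\zeta=\ft(z)-f_0$, and set
\[ N(w,s)=\ln\int\exp\left(\ps{w}{\zeta}-s\|\zeta\|^2\right)d\nu . \]
Inequality \eqref{eq:q} at $y=f_0+\tau x$ reads
\begin{equation}
\label{eq:cancel}
N\Big(\frac x\tau,\frac1{2\tau^2}\Big)\le\ln\frac{q(f_0+\tau x)}{\varphi_\tau(\tau x)} .
\end{equation}
In particular, $N(\cdot,s)$ is a finite convex function for $s\ge1/(2\tau^2)$. Let
$\bar N=\E N(G/\tau,1/(2\tau^2))$. By Jensen's inequality,
$\bar N\ge N(0,1/(2\tau^2))$.

Fix $\mu$ such that $r=\int R_\tau(\ft,f_0)\,d\mu(t)+\beta\KL(\mu,\pi)$ is finite.
Let $a$ be the mean of $\zeta$ under $\mu\otimes\mathcal{N}(f_0,\tau^2\Id)$, so
that $\|a\|^2\le r$. We change measure from $\nu$ to this law, then use Jensen's
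inequality and \eqref{eq:cancel}. This gives
\begin{equation}
\label{eq:denominator}
N\Big(\frac{2w}\beta,\frac1\beta\Big)\ge\frac{2\ps{w}{a}-r}\beta+\bar N
\qquad\text{for every }w,
\end{equation}
which also shows that $\bar N$ is finite. The density of $\rho_{EWA}$ with respect
to $\nu$ is proportional to $\exp((2\ps{W}{\zeta}-\|\zeta\|^2)/\beta)$, and
$2/\beta=1/(\sigma\tau)$. For $1/(2\tau^2)\le s<1/\beta$, Jensen's inequality and
\eqref{eq:denominator} give
\begin{align}
(1-\beta s)\|f_0-f_{EWA}\|^2
&\le\beta\ln\int e^{(1/\beta-s)\|\zeta\|^2}d\rho_{EWA}\notag\\
&\le r-2\ps{W}{a}+\beta\left[N\Big(\frac W{\sigma\tau},s\Big)-\bar N\right].
\label{eq:ewa}
\end{align}

Under \eqref{eq:D}, take $s=1/(2\tau^2)$, so that $1-\beta s=1-\sigma/\tau$. By
convexity, the bracket in \eqref{eq:ewa} has nonpositive mean. This proves the
first claim.

Under \eqref{eq:SG}, take $s=1/\tau^2$, so that $1-\beta s=1-2\sigma/\tau$. By
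Fubini's theorem,
\[
\E\exp N\Big(\frac W{\sigma\tau},\frac1{\tau^2}\Big)
\le\exp N\Big(0,\frac1{2\tau^2}\Big)\le e^{\bar N}.
\]
The bracket again has nonpositive mean. It also exceeds $x=\ln(2/\eta)$ with
probability at most $\eta/2$, and $-\ps{W}{a}$ exceeds $\sigma\sqrt{2rx}$ with
probability at most $\eta/2$. Outside these two events, the right-hand side of
\eqref{eq:ewa} is at most
$r+2\sigma\sqrt{2rx}+\beta x\le(\sqrt r+\sqrt{\beta x})^2$, since
$2\sigma^2\le\beta$. These bounds are deterministic, so we may let $r$ decrease to
$\mathcal{R}_{\tau,\beta}(f_0)$.
\end{proof}

\section{Proof of the lower bounds}

\subsection{Gaussian noise: proof of Theorem~\ref{thm:lower}}

Let $\sigma=1$ and $\lambda=1/\tau^2$. Both parts use the same standard
observation. Suppose that the data consist of $N$ independent blocks, all of law
$Q_0$ except for one block, at a uniform position $\iota$, whose law is
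$Q_1\ll Q_0$. Let $L_j$ be the value of $dQ_1/dQ_0$ at block $j$. The posterior
probability of position $j$ is $w_j=L_j/\sum_iL_i$. With $\E_0$ the expectation
under $Q_0^{\otimes N}$, we have for any $\ell>0$
\begin{equation}
\label{eq:needle}
\E w_\iota\le\Prob(L_\iota>\ell)
+\frac1N\sum_j\E_0\big[L_jw_j\mathbf{1}_{0<L_j\le\ell}\big]
\le\Prob(L_\iota>\ell)+\frac\ell N .
\end{equation}

\emph{Part (i).} The function $\psi(x)=(x-1-\ln x)/2$ is increasing on
$[1,\infty)$. Fix $s>1$ such that $s<1+\lambda s$. The supremum of $1+\lambda s$
over such $s$ is $K$, both when $\lambda<1$ and when $\lambda\ge1$, so we can also
require $1+\lambda s>C$. Choose $x\in(s,1+\lambda s)$ and
$H\in(\psi(s),\psi(x))$. Take $N=\lceil e^{dH}\rceil$ blocks of dimension $d$, with
$d\to\infty$. Let $\Theta$ be the set of vectors $f_0$ supported on a single block
and such that $|\,\|f_0\|^2-sd\,|\le d^{3/4}$.

Under white noise of variance $\tau^2$, consider the following estimator. It keeps
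the block of largest norm, multiplies it by $s/(s+\tau^2)$, sets the other blocks
to zero, and projects the result onto the ball of radius $\sqrt{2sd}$. By
Chernoff's bound, the probability that some empty block has squared norm at least
$x\tau^2d$ is at most $Ne^{-d\psi(x)}\to0$. The squared norm of the true block,
divided by $\tau^2d$, tends in probability to $1+\lambda s>x$, uniformly on
$\Theta$. The right block is therefore selected with probability tending to one.
As the loss is always $O(d)$ and the projection does not increase it,
\[
M_{\mathrm{G}}(\Theta,\tau)\le\frac{\tau^4sd+s^2\tau^2d}{(s+\tau^2)^2}+o(d)
=\frac{sd}{1+\lambda s}+o(d).
\]

Now let the noise vanish on the block supporting $f_0$ and be standard Gaussian on
the others. Choose this block uniformly, and draw its content from the law $Q_1$
of $\mathcal{N}(0,s\Id)$ conditioned on $|\,\|\cdot\|^2-sd\,|\le d^{3/4}$. The
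conditioning event has probability tending to one. On it, with
$Q_0=\mathcal{N}(0,\Id)$,
\[
\ln\frac{dQ_1}{dQ_0}(y)=-\frac d2\ln s+\frac{\|y\|^2}2\Big(1-\frac1s\Big)+o(1)
=d\psi(s)+o(d).
\]
Since $H>\psi(s)$, \eqref{eq:needle} gives $\E w_\iota\to0$. Block $j$ of the
posterior mean is $w_j$ times block $j$ of $Y$. The Bayes risk is therefore at least
$\E[(1-w_\iota)^2\|f_0\|^2]=sd-o(d)$. For large $d$, this exceeds
$C\,M_{\mathrm{G}}(\Theta,\tau)$.

\medskip
\emph{Part (ii).} Fix $\delta\in(0,1)$ and let $A\to\infty$. Divide the $n$
coordinates into
\[
|\T|=\lceil e^{(1-\lambda+2\delta)A/2}\rceil\quad\text{groups of size}\quad
n_0=\lceil e^{(1-\delta)\lambda A/2}\rceil ,
\]
so that $n\ge e^{(1+\delta)A/2}$. Let $(e_j)$ be the canonical basis, and let
$\ft(z)=\sqrt A\,e_j$, where $j$ is the index of the largest coordinate of $z$ in
group $t$. Suppose that $f_0=\sqrt A\,e_\iota$, with $\iota$ in group $t$. For
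$x\in(\sqrt{1-\delta},1)$, under white noise of variance $\tau^2$, the probability
that $\ft\ne f_0$ is at most
\[ e^{-\lambda(1-x)^2A/2}+n_0e^{-\lambda x^2A/2}. \]
This is exponentially small in $A$ and the loss is at most $2A$. Hence
$\min_tR_\tau(\ft,f_0)\to0$, uniformly in $\iota$.

Now take $\iota$ uniform and a white noise of variance $1$. Then
$\ln L_\iota\sim\mathcal{N}(A/2,A)$, and \eqref{eq:needle} with $N=n$ and
$\ell=e^{(1+\delta/2)A/2}$ gives $\E w_\iota\to0$. The Bayes risk is at least
$A\,\E(1-w_\iota)^2=A-o(A)$. The inequality in (ii) thus fails for large $A$ unless
$C_2(1-\lambda+2\delta)\ge2$. Since $C_2<2/(1-\lambda)$, it suffices to take
$\delta$ small. \qed

\subsection{Sub-Gaussian noise: proof of Theorem~\ref{thm:lattice}}

Choose $\tau<\tau_1<\tau_2$ with $e\tau_2^2<4\sigma^2$. The Gaussian half of the
proof is the classical argument for Poltyrev's coding theorem \citep{Pol}. By
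Siegel's mean value theorem \citep{Sie}, for $n\ge2$, $V>0$ and any integrable
$\chi\ge0$, some lattice of covolume $V$ satisfies
$\sum_{x\ne0}\chi(x)\le V^{-1}\int\chi$. Take $V=(2\pi e\tau_2^2)^{n/2}$ and
\[
\chi(x)=\Prob\big(\|\tau G-x\|\le\tau_1\sqrt n\big)+\mathbf{1}_{\|x\|\le\tau_1\sqrt n}.
\]
A ball of radius $\tau_1\sqrt n$ has volume at most $(2\pi e\tau_1^2)^{n/2}$. We
thus obtain a lattice $\Theta_n$ with $\sum_{x\ne0}\chi(x)\le2(\tau_1/\tau_2)^n$.
For large $n$, its nonzero vectors are longer than $\tau_1\sqrt n$. The lattice
point nearest to $f_0+\tau G$ differs from $f_0\in\Theta_n$ with probability at most
$\Prob(\|\tau G\|>\tau_1\sqrt n)+2(\tau_1/\tau_2)^n$, which is exponentially small.
Its loss is at most $4\tau^2\|G\|^2$, so $M_{\mathrm{G}}(\Theta_n,\tau)\to0$ by the
Cauchy-Schwarz inequality.

Let $W$ take each value $w\in\frac12\Theta_n$ with probability proportional to
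$e^{-\|w\|^2/(2\sigma^2)}$, and set
\[ \vartheta(y)=\sum_{w\in\Theta_n/2}e^{-\|w-y\|^2/(2\sigma^2)} . \]
By Poisson summation, as in \citep{Ban}, this periodic function has positive
Fourier coefficients. It is therefore maximal at $0$, and $\vartheta(0)$ is at least
its mean value
\[ \frac{(2\pi\sigma^2)^{n/2}}{2^{-n}V}=\Big(\frac{4\sigma^2}{e\tau_2^2}\Big)^{n/2}. \]
The first fact gives \eqref{eq:SG}, because
$\E e^{\ps{\alpha}{W}}=e^{\sigma^2\|\alpha\|^2/2}\vartheta(\sigma^2\alpha)/\vartheta(0)$.
The second gives $\Prob(W=0)=1/\vartheta(0)\to0$. Hence, for large $n$,
\[ \E\|W\|^2\ge(1-o(1))\,n\tau_1^2/4\ge n\tau^2/4 . \]

Let $\tilde f$ be any estimator. For $f\in\Theta_n$ and $w\in\frac12\Theta_n$, the
signal and noise pairs $(f,w)$ and $(f+2w,-w)$ produce the same observation
$y=f+w$, and their noise values have the same probability. Furthermore
\[ \|f-\tilde f(y)\|^2+\|f+2w-\tilde f(y)\|^2\ge2\|w\|^2 . \]
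Averaging the risk over a finite set $B\subset\Theta_n$ and matching these pairs, we
get
\[
\sup_{f_0\in\Theta_n}\E\|f_0-\tilde f(f_0+W)\|^2
\ge\E\left[\|W\|^2\,\frac{|B\cap(B-2W)|}{|B|}\right].
\]
Let $B$ run through growing boxes in a basis of $\Theta_n$. The ratio tends to one,
so the right-hand side tends to $\E\|W\|^2$. \qed

\end{document}
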